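# Approximating the mixed and windy Capacitated Arc Routing Problem almost as well as asymmetric TSP

Claude

*Autonomous unpublished manuscript*

**We show that any tour through the depot and all positive-demand arcs of a mixed and windy Capacitated Arc Routing instance can be turned, in deterministic polynomial time, into feasible vehicle routes at an extra cost of at most 37/24 < 1.542 times the optimum. The best previous constant was about 1.647, and it was proved only for the special case of unsplittable vehicle routing. Now suppose that the metric asymmetric Traveling Salesperson Problem has a polynomial-time α(n)-approximation with nondecreasing α, and let C be the number of weakly connected components formed by the arcs to be served. For every fixed ε > 0, we obtain polynomial-time approximation factors of max{α(C)+ε, 2} for the mixed and windy Rural Postman Problem and max{α(C)+ε, 2} + 37/24 for Capacitated Arc Routing. The latter replaces the factor 8α(C+1)+27 of van Bevern, Komusiewicz, and Sorge. In time $2^C$ times a polynomial, their factor 35 drops below 4.55, and below 3.55 with randomization.**

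## 1 Introduction

In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [7], identical vehicles leave a depot, serve streets, and return. Each street must be served by a single vehicle, no vehicle may be overloaded, and the total distance is to be minimized. We study how well this problem can be approximated when travel costs depend on the direction of travel.

### 1.1 Mixed and windy variants

A *mixed graph* $G=(V,E,A)$ has undirected edges $E$ and directed arcs $A$, possibly including loops. A walk may use an arc only forwards and an edge in either direction. Each step from $u$ to $v$ has a nonnegative integer cost $c(u,v)$. The costs are *windy*: an edge may have $c(u,v)\ne c(v,u)$. The cost $c(w)$ of a walk $w$ counts all steps, including repeated ones. Where the distinction does not matter, "arc" also covers edges.

**Problem 1.1** (Mixed and windy CARP, MWCARP).

*Instance:* A mixed graph $G$ with costs $c$, a depot $v_0$, a capacity $Q$, and demands $d\colon E\cup A\to\{0,\dots,Q\}$.

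*Task:* Find closed walks through $v_0$, called *routes*, of minimum total cost. Each arc of positive demand has to be assigned to one route that traverses it, which then *serves* it. A route may serve a total demand of at most $Q$.

Arcs of positive demand are called *demand arcs*. If $G$ is directed and all demand arcs are zero-cost loops, this is the asymmetric Capacitated Vehicle Routing Problem (CVRP) with unsplittable demands. Dropping the depot and the capacity gives the next problem.

**Problem 1.2** (Mixed and windy Rural Postman Problem, MWRPP).

*Instance:* A mixed graph $G$ with costs $c$ and a set $R\subseteq E\cup A$ of *required* arcs.

*Task:* Find a cheapest closed walk that traverses each member of $R$.

The case $E=\emptyset$ is the directed problem DRPP. Throughout, $C$ is the number of weakly connected components of the graph formed by the demand arcs or the required arcs, and OPT is the optimal cost of the instance at hand.

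### 1.2 The yardstick: metric asymmetric TSP

The metric asymmetric Traveling Salesperson Problem (△-ATSP) asks for a cheapest Hamiltonian cycle in a complete digraph whose costs obey the triangle inequality. It is the special case of DRPP with a required zero-cost loop at every vertex. Hence none of our problems admits a better constant factor than △-ATSP.

In the other direction, van Bevern, Komusiewicz, and Sorge [3] proved that an $\alpha(n)$-approximation for $n$-vertex △-ATSP gives the factors

$$\alpha(C)+1\ \text{ for DRPP},\qquad \alpha(C)+3\ \text{ for MWRPP},\qquad 8\alpha(C+1)+27\ \text{ for MWCARP}.$$

They asked whether $\alpha(C)+3/2$ is possible for MWRPP. Agarwal and Akella [1] later reached $\alpha(C)+2$.

Meanwhile, △-ATSP has been shown to admit constant factors in polynomial time [17, 18]. The best bound known to us, due to Hajiaghayi and Yun [10], is $6+\sqrt2+\sqrt{15+6\sqrt2}+\varepsilon$. This is below $12.261$ for small $\varepsilon$.

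### 1.3 Our contributions

For polynomial-time algorithms, we improve all three factors.

**Theorem 1.3.** *Let $\alpha$ be nondecreasing and let $\varepsilon>0$ be fixed. If $n$-vertex △-ATSP is $\alpha(n)$-approximable in polynomial time, then the following factors are achievable in polynomial time:*

*(i) $\alpha(C)+\varepsilon$ for DRPP,*

*(ii) $\max\{\alpha(C)+\varepsilon,\,2\}$ for MWRPP, and*

*(iii) $\max\{\alpha(C)+\varepsilon,\,2\}+37/24$ for MWCARP.*

*If $\alpha$ is constant, then both maxima can be replaced by $\alpha+\varepsilon$.*

For $\varepsilon\le1$, the factor in (ii) is at most $\alpha(C)+1$. This answers the question of [3] affirmatively for polynomial-time algorithms. The degree of the polynomial may depend on $\alpha$ and $\varepsilon$.

Parts (i) and (ii) come from adapting and combining known techniques. The main new ingredient is the following theorem, which is behind (iii). A *base tour* is a closed walk through the depot that traverses all demand arcs.

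**Theorem 1.4.** *Given an MWCARP instance and any base tour $T$, one can compute a solution of cost at most $c(T)+\frac{37}{24}\,\mathrm{OPT}$ in deterministic polynomial time.*

**Corollary 1.5.** *MWCARP is $13.81$-approximable in polynomial time. Moreover, a polynomial-time $\alpha$-approximation for △-ATSP with constant $\alpha$ gives a polynomial-time $(\alpha+37/24)$-approximation for asymmetric CVRP with unsplittable demands.*

The first statement combines Theorem 1.3(iii) with [10]. The same △-ATSP algorithm gives a factor of about 125 through [3]. The second statement applies Theorem 1.4 to an $\alpha$-approximate tour of the depot and the customers, which costs at most $\alpha\,\mathrm{OPT}$.

We also obtain better parameterized algorithms. Here and below, "poly" stands for a polynomial in the input size.

**Theorem 1.6.**

*(i) If $n$-vertex △-ATSP is $\alpha(n)$-approximable in $t(n)$ time, with $\alpha$ and $t$ nondecreasing, then MWCARP is $(\alpha(C+1)+85/24)$-approximable in $t(C+1)+\mathrm{poly}$ time. In particular, the factor $109/24<4.55$ is achievable in $O(2^CC^2)+\mathrm{poly}$ time.*

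*(ii) For fixed $\varepsilon>0$, randomized algorithms running in $2^C\cdot\mathrm{poly}$ time achieve, with probability at least $2/3$, the factor $2+\varepsilon$ for MWRPP and the factor $85/24+\varepsilon$ for MWCARP.*

The corresponding factor for MWCARP in [3] is 35. Our polynomial overhead is much larger than theirs, since Theorem 1.4 enumerates sets of up to twelve demand arcs. Remark 4.2 gives a fast variant with a weaker factor.

Section 3 proves the statements about DRPP and MWRPP, and Section 4 those about MWCARP.

### 1.4 Related work

Cutting a long tour into vehicle routes was analyzed by Haimovich and Rinnooy Kan [9]. For unsplittable CVRP, including the asymmetric case, the following extra costs were known.

| Method | Extra cost divided by OPT |
|---|---|
| Tour partitioning [2] | $2$ |
| δ-tank partitioning with LP rounding [6] | $1+\ln2+\varepsilon\approx1.694$ |
| The same combined with matchings [21] | about $1.647$ (deterministic: $1.648$) |
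| The same, for constant capacity $Q$ only [21] | about $1.548$ |
| Theorem 1.4 | $37/24<1.542$ |

The closest earlier work is that of Zhao and Xiao [21]. Their bounds come from solving large factor-revealing linear programs, and they name the extension to arc routing as an open direction. For undirected CARP, better overall factors are known [13, 19, 22], and we do not improve those.

We use the δ-tank lemma of Friggstad, Mousavi, Rahgoshay, and Salavatipour [6], as well as their plan of serving some large demands before the tour is cut. We choose the routes for these demands greedily. The analysis is by dual fitting, in the style of Chvátal [4] and Jain et al. [12], and greedy methods have been applied to unsplittable CVRP before [23]. Our contribution is the particular schedule by which demands raise their bids for a route, together with its analysis in Lemma 4.6.

In Section 3, we force the traversal of an edge by subdividing it. For undirected graphs, this idea is due to Lampis [14] and was made explicit for the Rural Postman Problem by Li et al. [15]. The flow relaxation that loses a factor of two goes back to Win [20]. Agarwal and Akella [1] used such a relaxation for their bound $\alpha(C)+2$ and for the factor 2 when $C=1$. We extend the factor 2 to every constant $C$.

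## 2 Preliminaries

We write $z^+=\max\{z,0\}$ and $n=|V|$, and $\operatorname{dist}(u,v)$ is the cost of a cheapest walk from $u$ to $v$. The formulation in [3] also permits infinite costs. We handle these by forbidding the directions concerned, so that an edge may become an arc. We consider only feasible instances and discard the vertices that no solution can visit. Thus $G$ is strongly connected.

Auxiliary graphs may have parallel arcs and rational costs, which can be scaled to integers. A multiset of directed arcs is *balanced* if every vertex has equal in-degree and out-degree in it. A balanced, weakly connected multiset has an Euler tour. A cheapest balanced multiset containing prescribed arcs can be found in polynomial time as a minimum-cost circulation.

Besides [10], we rely on the following results.

- **(A)** △-ATSP has a polynomial-time constant-factor approximation [17] and can be solved exactly in $O(2^nn^2)$ time [11].
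- **(B)** DRPP can be solved exactly in polynomial time for every constant $C$ [5]; see also [16, Theorem 1.2.2].
- **(C)** Consider DRPP on strongly connected directed multigraphs with nonnegative integer costs. For a budget polynomially bounded in $n$, a randomized algorithm with bounded error decides in $2^C\cdot\mathrm{poly}$ time whether a solution within the budget exists [8].

## 3 Rural Postman

We give one algorithm for instances with many components and one for instances with few. Section 3.3 combines them.

### 3.1 Many components

**Lemma 3.1.** *If △-ATSP is $\alpha$-approximable in polynomial time for a constant $\alpha$, then MWRPP is $(1+1/k)\alpha$-approximable in polynomial time for every fixed integer $k\ge1$.*

*Proof.* Build a directed graph $G'$ from $G$ as follows.

- Replace each non-required edge by two opposite arcs.
- Subdivide each required directed arc once, giving each half one half of the cost.
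- Replace each required edge $\{u,v\}$ by a path with $k$ new vertices and $k+1$ links. Each link consists of an arc towards $v$ of cost $c(u,v)/(k+1)$ and an arc towards $u$ of cost $c(v,u)/(k+1)$.

The *terminals* are all new vertices and one endpoint of some required arc. An optimal MWRPP solution gives a closed walk in $G'$ of cost OPT that visits all terminals. Run the △-ATSP algorithm on the terminals with the distances of $G'$. This yields a closed walk $T'$ in $G'$ through all terminals with $c(T')\le\alpha\,\mathrm{OPT}$.

Cut $T'$ into pieces at all of its visits to vertices of $G$. A piece outside the paths of required edges corresponds to one step in $G$ of the same cost. Every required directed arc occurs among these steps. Now consider the pieces inside the path of a required edge $\{u,v\}$.

Suppose that some piece joins $u$ and $v$. Replace each such piece by a traversal of the edge in the same direction, and delete the closed pieces. This does not increase the cost.

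Otherwise, all pieces are closed. Those at $u$ reach the first $i$ new vertices and those at $v$ reach the last $j$, where $i+j\ge k$. They use $i$ and $j$ links, respectively, in both directions. Together they therefore cost at least $\frac{k}{k+1}(c(u,v)+c(v,u))$. Replace one of them by a round trip along the edge and delete the others.

The result is a closed walk in $G$ that traverses $R$ and costs at most $(1+1/k)\,c(T')$. ∎

### 3.2 Few components

We relax the requirement on an edge: instead of crossing it, a walk may turn back at the price of half a round trip.

**Definition 3.2** (Cover). Obtain a directed graph $G^\circ$ from $G$ as follows. Replace each non-required edge by two opposite arcs. Replace each required edge $e=\{u,v\}$ by new vertices $p_e,q_e$ and the arcs

- $(p_e,q_e)$ of cost $0$,
- $(u,p_e)$ and $(q_e,v)$ of cost $c(u,v)/2$ each, and
- $(v,p_e)$ and $(q_e,u)$ of cost $c(v,u)/2$ each.

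Let $R^\circ$ consist of $R\cap A$ and all arcs $(p_e,q_e)$. A *cover* is a balanced multiset of arcs of $G^\circ$ that contains $R^\circ$.

Every MWRPP solution translates into a closed walk in $G^\circ$ of the same cost whose arcs form a cover. The next lemma goes back from $G^\circ$ to $G$.

**Lemma 3.3.** *From a cover $Z$, one can compute a balanced multiset $\widehat Z$ of steps in $G$ with $c(\widehat Z)\le2c(Z)$. It contains a traversal of every member of $R$ and all arcs of $Z$ between vertices of $G$.*

*Proof.* Let $e=\{u,v\}$ be a required edge. If $Z$ has $r\ge1$ copies of $(p_e,q_e)$, then its arcs at $p_e$ and $q_e$ split into $r$ walks $x\to p_e\to q_e\to x'$ with $x,x'\in\{u,v\}$.

If $x\neq x'$, replace the walk by the step $(x,x')$, which has the same cost. If $x=x'$, the walk costs $(c(u,v)+c(v,u))/2$, and we replace it by the two steps $(u,v)$ and $(v,u)$. Both replacements preserve balance. ∎

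This already gives the bound of Agarwal and Akella, which we need for Theorem 1.6(i).

**Lemma 3.4** ([1]). *If $n$-vertex △-ATSP is $\alpha(n)$-approximable in $t(n)$ time, then MWRPP is $(\alpha(C)+2)$-approximable in $t(C)+\mathrm{poly}$ time.*

*Proof.* Compute a cheapest cover $Z$, so that $c(\widehat Z)\le2\,\mathrm{OPT}$. Pick one vertex from each component of $R$. An optimal solution visits them all, so the △-ATSP algorithm yields a closed walk through them of cost at most $\alpha(C)\,\mathrm{OPT}$. Adding this walk to $\widehat Z$ gives a balanced multiset in which one component traverses all of $R$. Return an Euler tour of that component. ∎

To avoid paying separately for connectivity, we optimize it together with the cover.

**Lemma 3.5.** *A 2-approximation for MWRPP can be computed in polynomial time from an optimal solution to one DRPP instance with $C$ components. This instance can be built in polynomial time.*

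*Proof.* Some optimal MWRPP solution has at most $N:=|R|\,n$ steps, because consecutive required traversals can be joined by shortest paths. Let $M:=1+Nc_{\max}>\mathrm{OPT}$, where $c_{\max}$ is the largest cost of a step.

For each required edge $e=\{u,v\}$, add to $G^\circ$ a directed cycle
$$u\to q_e\to p_e\to v\to u$$
of four new arcs, each of cost $M$. Call these arcs *ties*. The DRPP instance requires $R^\circ$ and all ties. The ties of $e$ connect $u,v,p_e,q_e$, so the required arcs form exactly $C$ components.

An optimal MWRPP solution, with the tie cycles as detours, gives a DRPP solution of cost $\mathrm{OPT}+4M|R\cap E|$. Since $M>\mathrm{OPT}$, an optimal DRPP solution $T^\circ$ uses each tie exactly once. The ties are balanced. Removing them from $T^\circ$ therefore leaves a cover $Z$ with $c(Z)\le\mathrm{OPT}$.

The multiset $\widehat Z$ of Lemma 3.3 is weakly connected. Indeed, any two of its vertices are joined by a path in the undirected graph underlying $T^\circ$. A part of this path that consists of arcs created for a required edge $e$ runs between endpoints of $e$, and these are adjacent in $\widehat Z$. All other arcs of the path belong to $\widehat Z$. Hence $\widehat Z$ has an Euler tour, which is feasible and costs at most $2\,\mathrm{OPT}$. ∎

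**Lemma 3.6.** *For fixed $\varepsilon>0$, a randomized algorithm finds a $(2+\varepsilon)$-approximation for MWRPP in $2^C\cdot\mathrm{poly}$ time with probability at least $2/3$.*

*Proof.* We first make the costs small. Any Hamiltonian cycle is a $C$-approximation for $C$-vertex △-ATSP. So Lemma 3.4 gives, in polynomial time, a solution of some cost $B\le(C+2)\,\mathrm{OPT}$. We may assume $B>0$.

Forbid all steps of cost greater than $B$, which changes neither OPT nor $C$. With $N=|R|\,n$, put
$$\gamma=\frac{\varepsilon B}{2(C+2)N}\qquad\text{and}\qquad c'=2\bigl(1+\lfloor c/\gamma\rfloor\bigr).$$
The new costs are positive, even, and polynomially bounded. Every step satisfies $c\le\gamma c'/2\le c+\gamma$. A 2-approximation for $c'$ thus has original cost at most $2(\mathrm{OPT}+\gamma N)\le(2+\varepsilon)\,\mathrm{OPT}$.

It remains to solve the DRPP instance that Lemma 3.5 builds for $c'$. Its costs are polynomially bounded integers, so (C) finds its optimal value. Its optimal solutions have polynomially many steps, since no two zero-cost arcs are consecutive.

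To find a solution, repeat the following operation for as long as possible: add a required parallel copy of an arc that touches the current required arcs, provided that (C) reports an unchanged optimal value. This never increases the number of components. If an optimal solution has steps beyond the required arcs, then one of these steps touches the required arcs, and the operation is possible. So after polynomially many rounds, the required arcs themselves form an optimal solution. Repeating each call to (C) keeps the total error probability below $1/3$. ∎

### 3.3 Combining the two algorithms

*Proof of Theorem 1.3(i) and (ii).* If $\alpha$ is bounded, let $\alpha^*=\sup_n\alpha(n)$. Otherwise, let $\alpha^*$ be the constant factor from (A). In both cases, △-ATSP is $\alpha^*$-approximable in polynomial time. Since $\alpha$ is nondecreasing, there is a constant $C_0$ such that $\alpha(C)\ge\alpha^*-\varepsilon/2$ for all $C\ge C_0$.

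If $C\ge C_0$, apply Lemma 3.1 with $k\ge2\alpha^*/\varepsilon$. The resulting factor is at most $\alpha^*+\varepsilon/2\le\alpha(C)+\varepsilon$.

If $C<C_0$, then (B) solves DRPP exactly in polynomial time, and Lemma 3.5 gives the factor 2 for MWRPP.

For constant $\alpha$, we can take $C_0=1$, so the second case does not arise. ∎

## 4 Capacitated Arc Routing

We now prove Theorem 1.4. The algorithm first buys routes for some arcs of large demand. It then serves the remaining demand arcs by splitting the base tour. The cost of both phases, except for $c(T)$, is charged to the demand arcs. We show that the arcs served by any one route $w$ of an optimal solution are charged at most $\frac{37}{24}c(w)$ in total.

For a set $S$ of demand arcs, let $\kappa(S)$ be the least cost of a closed walk through $v_0$ that traverses all of $S$. Put $\ell(a)=\kappa(\{a\})$. A walk that traverses $a$ visits both of its endpoints, so
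$$\operatorname{dist}(v,v_0)+\operatorname{dist}(v_0,v)\le\ell(a)\quad\text{for each endpoint $v$ of $a$}.\tag{1}$$

### 4.1 Splitting the base tour

The following is the δ-tank lemma of [6], adapted to arcs and windy edges.

**Lemma 4.1.** *Let $T$ be a base tour, $U$ a set of demand arcs, and $\delta\in[0,1)$ rational. In polynomial time, one can find feasible routes that serve $U$ and cost at most*
$$c(T)+\sum_{a\in U}\frac{d(a)/Q+(d(a)/Q-\delta)^+}{1-\delta}\;\ell(a).$$

*Proof.* Start $T$ at $v_0$ and fix one traversal of each arc of $U$. Let $a_1,\dots,a_r$ be the arcs of $U$ in the order of these traversals, and let $s_i=\sum_{j\le i}d(a_j)/Q$. Choose $\theta\in[0,1-\delta)$ uniformly at random and call the points of $\theta+(1-\delta)\mathbb Z$ *marks*. The arc $a_i$ is

- *marked* if $[s_{i-1},s_i)$ contains a mark, and
- *overflowing* if $[s_{i-1},s_i-\delta)$ contains a mark.

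Right after the fixed traversal of each marked arc $a_i$, insert a cheapest trip to the depot and back. By (1), this costs at most $\ell(a_i)$. These trips divide $T$ into routes. Give each overflowing arc $a_i$ a separate route of cost $\ell(a_i)$. Every other arc of $U$ is served by the route that contains its fixed traversal.

A route obtained from $T$ serves either nothing or consecutive arcs $a_i,\dots,a_j$. Here $a_i,\dots,a_{j-1}$ are unmarked and $a_j$ is not overflowing. Hence $[s_{i-1},s_j-\delta)$ contains no mark, which implies $s_j-\delta-s_{i-1}\le1-\delta$. So the route serves a demand of at most $Q$.

An arc $a$ is marked with probability at most $(d(a)/Q)/(1-\delta)$. It is overflowing with probability at most $(d(a)/Q-\delta)^+/(1-\delta)$. The claimed bound thus holds in expectation. The routes change only when $\theta$ passes one of the values $s_i$ or $s_i-\delta$ modulo $1-\delta$. We try one $\theta$ from each of the resulting $O(r)$ intervals and keep the best. ∎

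**Remark 4.2.** Each arc $a$ served by a route $w$ has $\ell(a)\le c(w)$. Summing over an optimal solution gives $\sum_a\ell(a)\,d(a)/Q\le\mathrm{OPT}$. So Lemma 4.1 with $\delta=0$ yields the bound $c(T)+2\,\mathrm{OPT}$, as in [2]. With Lemma 3.4, this gives the factor $\alpha(C+1)+4$ for MWCARP without enumerating sets of arcs.

### 4.2 The algorithm

We use $\delta=1/13$ and measure demands in units of $Q/13$.

**Definition 4.3** (Sizes, bundles, and bids). The *size* of a demand arc $a$ is $y(a)=13\,d(a)/Q$. The arc is *large* if $y(a)>1$. A *bundle* is a nonempty set of large arcs of total size at most 13.

For a *level* $h\in[0,13]$, define the *surcharge*
$$\sigma(y,h)=\min\Bigl\{(y-1)^+,\ \max\bigl\{0,\ \tfrac{y-h}{2},\ y-h-1\bigr\}\Bigr\}.$$
The *bid* of $a$ at level $h$ is
$$b(a,h)=\frac{y(a)+\sigma(y(a),h)}{12}\;\ell(a).$$
A bundle $S$ is *affordable at level $h$* if $\sum_{a\in S}b(a,h)\ge\kappa(S)$.

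Bids are continuous in $h$ and do not decrease as $h$ falls. At level 13, all surcharges vanish. At level 0, we have $\sigma(y,0)=(y-1)^+$. So $b(a,0)$ is exactly the term of $a$ in Lemma 4.1 for $\delta=1/13$. In other words, an arc never bids more than it would be charged for staying on the base tour.

> **Algorithm 4.4.**
>
> *Input:* An MWCARP instance and a base tour $T$.
>
> *Output:* A feasible solution.
>
> 1. Let $U$ be the set of all demand arcs.
> 2. While some bundle contained in $U$ is affordable at some level in $[0,13]$:
>    - Choose such a bundle $S$ and level $h$, with $h$ as large as possible.
>    - Serve $S$ by a route of cost $\kappa(S)$.
>    - Set $h(a):=h$ for all $a\in S$ and remove $S$ from $U$.
> 3. Set $h(a):=0$ for all $a\in U$, and serve $U$ using Lemma 4.1 with $\delta=1/13$.

We call $b(a,h(a))$ the *charge* of $a$.

**Lemma 4.5.** *Algorithm 4.4 runs in polynomial time and has the following properties.*

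*(i) It returns a feasible solution whose cost is at most $c(T)$ plus the sum of all charges.*

*(ii) Let $S$ be a bundle and $h<13$ a level with $h(a)\le h$ for all $a\in S$. Then $\sum_{a\in S}b(a,h)\le\kappa(S)$.*

*Proof.* A bundle has at most twelve arcs, so there are polynomially many bundles. Given all distances, we compute $\kappa(S)$ by trying all orders of $S$ and both directions of each edge in $S$. The total bid of $S$ is a continuous, piecewise linear function of $h$ with a constant number of pieces. Thus, if $S$ is affordable at all, there is a largest level at which it is, and we can compute this level exactly. Each iteration removes at least one arc from $U$. This proves the running time.

(i) Each route of Step 2 respects the capacity, and the charges of its arcs cover its cost. By Lemma 4.1, Step 3 costs at most $c(T)+\sum_{a\in U}b(a,0)$.

(ii) Suppose that the total bid exceeds $\kappa(S)$. By continuity, $S$ is affordable at some level $h'\in(h,13]$. As long as $S\subseteq U$, the loop continues and chooses a level of at least $h'$. The first iteration that removes an arc $a\in S$ therefore sets $h(a)\ge h'>h$, a contradiction. ∎

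### 4.3 Bounding the charges

**Lemma 4.6.** *If $w$ is a route of any feasible solution, then the arcs served by $w$ have total charge at most $\frac{37}{24}c(w)$.*

*Proof.* Every arc $a$ served by $w$ has $\ell(a)\le c(w)$. If $c(w)=0$, then all these charges are zero. So assume $c(w)>0$, and define the *excess* of such an arc as
$$x(a)=\frac{12\,b(a,h(a))}{c(w)}-y(a).$$
The sizes of the arcs served by $w$ sum to at most 13, and $(13+\frac{11}{2})/12=\frac{37}{24}$. It is therefore enough to show that the positive excesses sum to at most $11/2$.

Let $a_1,\dots,a_r$ be the arcs of positive excess, ordered so that $h(a_1)\le\dots\le h(a_r)$. We abbreviate
$$x_j=x(a_j),\quad y_j=y(a_j),\quad h_j=h(a_j),\quad \sigma_j=\sigma(y_j,h_j),\quad \lambda_j=\frac{\ell(a_j)}{c(w)}\le1.$$
We also put
$$\mu_j=\min\{x_j,1\},\qquad X_i=\sum_{j\le i}x_j,\qquad f_j(h)=\bigl(y_j+\sigma(y_j,h)\bigr)\lambda_j.$$
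Thus $f_j$ is the bid of $a_j$ in units of $c(w)/12$, and $f_j(h_j)=y_j+x_j$.

Since $\lambda_j\le1$, we have $0<x_j\le\sigma_j$. A positive surcharge implies that $a_j$ is large, that $\sigma_j\le y_j-1$, and that $h_j<13$. Hence $\{a_1,\dots,a_i\}$ is a bundle, and its $\kappa$-value is at most $c(w)$. Lemma 4.5(ii) gives
$$\sum_{j\le i}f_j(h_i)\le12\qquad\text{for }1\le i\le r.\tag{2}$$

*Step 1: bounds for one arc.* From $(y_j+\sigma_j)\lambda_j=y_j+x_j$ and $\sigma_j\lambda_j\le y_j-1$, we get
$$y_j\ge y_j\lambda_j\ge x_j+1.\tag{3}$$
We claim that, for all $h\in[0,13]$,
$$f_j(h)\ge x_j+1,\tag{4}$$
$$f_j(h)\ge 2x_j+1-h,\tag{5}$$
$$f_j(h)\ge\tfrac32(x_j+1)-\tfrac h2\qquad\text{if }x_j\ge1,\tag{6}$$
and that
$$f_j(h_j)\ge h_j+2x_j+\mu_j.\tag{7}$$

Inequality (4) follows from (3), since surcharges are nonnegative.

For (5), both terms of the minimum that defines $\sigma(y_j,h)$ are at least $y_j-1-h$. So $f_j(h)\ge2y_j\lambda_j-1-h$, and we apply (3).

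For (6), the assumption and (3) give $y_j\ge2$, and hence $y_j-1\ge y_j/2$. Both terms of the minimum are then at least $(y_j-h)/2$. So $f_j(h)\ge\frac32y_j\lambda_j-\frac h2$, and we apply (3) again.

For (7), note that $0<x_j\le\sigma_j$ forces $x_j\le(y_j-h_j)/2$ or $x_j\le y_j-h_j-1$. In either case, $y_j\ge h_j+x_j+\mu_j$. Adding $x_j$ to both sides gives (7).

*Step 2: bounds for a prefix.* For $1\le i\le r$, let
$$F_i=\min_{h\in[0,13]}\Bigl(h+\sum_{j\le i}f_j(h)\Bigr).$$
Let $2\le i\le r$. Applying (7) to the last summand of (2) yields
$$F_{i-1}+2x_i+\mu_i\le12,\tag{8}$$
and (4) yields
$$F_i\ge F_{i-1}+x_i+1.\tag{9}$$

Call an index $i\ge1$ *thick* if at least two of $x_1,\dots,x_i$ are at least 1, and *thin* otherwise.

If $i$ is thin, apply (5) to an arc of largest excess among $a_1,\dots,a_i$ and (4) to the others. The others have $x_j<1$, so $x_j+1\ge2x_j$. Therefore
$$F_i\ge2X_i+1\qquad\text{if $i$ is thin}.\tag{10}$$

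If $i$ is thick and $X_i\le11/2$, apply (6) to two arcs of largest excess among $a_1,\dots,a_i$ and (4) to the others. The others have $x_j\le X_i/3<2$, so $x_j+1\ge\frac32x_j$. Therefore
$$F_i\ge\tfrac32X_i+3\qquad\text{if $i$ is thick and }X_i\le\tfrac{11}2.\tag{11}$$

*Step 3: the total excess.* Suppose that $X_r>11/2$, and let $k$ be the least index with $X_k>11/2$. Then $\frac32X_k>\frac{33}{4}$, and (11) applies to every thick index below $k$.

By (2) and (3), we have $12\ge y_1+x_1\ge2x_1+1$, so $k\ge2$. If $k-1$ were thin, then (8) and (10) would give $2X_k+1\le12$, which is false. Hence $k-1$ is thick, and in particular $k\ge3$.

Now (8) and (11) give $\frac32X_k+\frac12x_k+\mu_k\le9$. Thus $\frac12x_k+\mu_k<\frac34$, which means
$$\mu_k=x_k<\tfrac12.\tag{12}$$

Suppose first that $k-2$ is thin. Since $k-1$ is thick, $\mu_{k-1}=1$. Inequality (8) for $i=k-1$, together with (10), gives $2X_{k-1}+2\le12$. By (12), we get $X_k<5+\frac12$, a contradiction.

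So $k-2$ is thick. Inequality (8) for $i=k$, together with (9), (11), and (12), gives
$$12\ge\tfrac32X_{k-2}+3+(x_{k-1}+1)+3x_k=\tfrac32X_k+4-\bigl(\tfrac12x_{k-1}-\tfrac32x_k\bigr).$$
It follows that $\frac12x_{k-1}-\frac32x_k>\frac14$. In particular, $\mu_{k-1}>\frac12$. Finally, (8) for $i=k-1$ and (11) give
$$\begin{aligned}
12&\ge\tfrac32X_{k-2}+3+2x_{k-1}+\mu_{k-1}\\
&=\tfrac32X_k+3+\bigl(\tfrac12x_{k-1}-\tfrac32x_k\bigr)+\mu_{k-1}\\
&>\tfrac{33}4+3+\tfrac14+\tfrac12=12.
\end{aligned}$$
This contradiction shows that $X_r\le11/2$. ∎

### 4.4 Proofs of the theorems

*Proof of Theorem 1.4.* The routes of an optimal solution partition the demand arcs. By Lemma 4.6, the charges therefore sum to at most $\frac{37}{24}\mathrm{OPT}$. The theorem now follows from Lemma 4.5(i). ∎

For the remaining proofs, let $I'$ be the MWRPP instance that requires all demand arcs and a new zero-cost loop at $v_0$. It has at most $C+1$ components, and its solutions give base tours of the same cost. Its optimum is at most OPT, because the routes of an MWCARP solution can be concatenated at the depot. By Theorem 1.4, a $\beta$-approximation for $I'$ thus gives a $(\beta+37/24)$-approximation for MWCARP.

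*Proof of Theorem 1.3(iii).* Take $\alpha^*$ and $C_0$ as in Section 3.3. If $C\ge C_0$, then Lemma 3.1 gives $\beta\le\alpha^*+\varepsilon/2\le\alpha(C)+\varepsilon$. Otherwise, $I'$ has at most $C_0$ components, and Lemma 3.5 with (B) gives $\beta=2$. For constant $\alpha$, only the first case is needed. ∎

*Proof of Theorem 1.6.* For (i), Lemma 3.4 gives $\beta\le\alpha(C+1)+2$, and $2+37/24=85/24$. The factor $109/24$ results from using the exact algorithm in (A). For (ii), the statement on MWRPP is Lemma 3.6. Applying that lemma to $I'$ gives $\beta=2+\varepsilon$. ∎

## 5 Conclusion

For constant factors in polynomial time, mixed and windy edges make the Rural Postman Problem no harder to approximate than △-ATSP, up to an arbitrarily small error. Vehicle capacities add at most $37/24$ to the factor.

Lemma 4.6 is tight for our bids. Consider an instance with a single large arc, of demand $Q/2$. Let a route $w$ serve this arc and further arcs of total demand $Q/2$, all with $\ell(a)=c(w)$. Their charges add up to $(1+\frac{13}{24})\,c(w)$. A smaller constant would thus need a different charging scheme.

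Two questions remain open. Can the constant in Theorem 1.4 be lowered to $3/2$? And can MWRPP be approximated within $\alpha(C)+3/2$ in $t(C)+\mathrm{poly}$ time for an arbitrary running time $t$? Theorem 1.3 settles the latter only for polynomial $t$.

## References

[1] S. Agarwal and S. Akella. The single robot line coverage problem: Theory, algorithms, and experiments. *Networks*, 2023. arXiv:2208.09861.

[2] K. Altinkemer and B. Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Research Letters* 6(4):149–158, 1987.

[3] R. van Bevern, C. Komusiewicz, and M. Sorge. A parameterized approximation algorithm for the mixed and windy capacitated arc routing problem: Theory and experiments. *Networks* 70(3):262–278, 2017. arXiv:1506.05620.

[4] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3):233–235, 1979.

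[5] G. N. Frederickson. *Approximation Algorithms for NP-hard Routing Problems*. PhD thesis, University of Maryland, 1977.

[6] Z. Friggstad, R. Mousavi, M. Rahgoshay, and M. R. Salavatipour. Improved approximations for CVRP with unsplittable demands. arXiv:2111.08138, 2021.

[7] B. L. Golden and R. T. Wong. Capacitated arc routing problems. *Networks* 11(3):305–315, 1981.

[8] G. Gutin, M. Wahlström, and A. Yeo. Rural Postman parameterized by the number of components of required edges. *Journal of Computer and System Sciences* 83(1):121–131, 2017. arXiv:1308.2599.

[9] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* 10(4):527–542, 1985.

[10] M. Hajiaghayi and C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[11] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics* 10(1):196–210, 1962.

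[12] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM* 50(6):795–824, 2003.

[13] K. Jansen. Bounds for the general capacitated routing problem. *Networks* 23(3):165–173, 1993.

[14] M. Lampis. Improved inapproximability for TSP. *Theory of Computing* 10:217–236, 2014.

[15] H. Li, J. Li, W. Li, R. Xie, and X. Yang. Approximating the rural postman problem below 3/2. arXiv:2608.27607, 2026.

[16] M. Sorge. On making directed graphs Eulerian. arXiv:1101.4283, 2011.

[17] O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM* 67(6), 2020.

[18] J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.

[19] Z. Wang. Improved approximation for unsplittable capacitated vehicle routing using quota trees. arXiv:2610.28501, 2026.

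[20] Z. Win. On the windy postman problem on Eulerian graphs. *Mathematical Programming* 44:97–112, 1989.

[21] J. Zhao and M. Xiao. Approximating unsplittable capacitated vehicle routing: Analysis via factor-revealing LPs. arXiv:2601.21660, 2026.

[22] J. Zhao and M. Xiao. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802, 2026.

[23] Improved approximation for unsplittable CVRP via a greedy approach. As cited in H. Li, Improved approximations for vehicle routing with nonuniform speeds, arXiv:2610.12195, 2026.
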